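# A STEP-SIZE THRESHOLD FOR THE BREGMAN SUBGRADIENT EXTRAGRADIENT METHOD FOR MONOTONE BILEVEL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman subgradient extragradient method for bilevel equilibrium problems whose upper-level bifunction is only Bregman strongly monotone and Bregman Lipschitz-type continuous, with constants $\eta<L$. Put $A_0=\sqrt{2\log(L/(L-\eta))}$. Under regularity and growth assumptions in a reflexive Banach space, the upper-level steps $k^{-1}\exp(A\sqrt{\log k})$ give strong convergence when $A<A_0$. For every $A>2A_0$ we construct a planar problem, satisfying the same assumptions, on which the iterates converge to a non-solution on the boundary of the kernel's domain. Thus, among the steps $k^{-\gamma}$ with $0<\gamma\le1$, only $1/k$ works for the whole class. For $\gamma<1/2$, a second example shows divergence even when the feasible set lies in the interior of that domain.

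*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K10, 65K15.

*Keywords:* Bilevel equilibrium problem, Bregman Lipschitz-type condition, subgradient extragradient method, step size, counterexample.

## 1. Introduction

Let $C$ be a closed convex set in a reflexive real Banach space $X$, and let $f,g$ be bifunctions vanishing on the diagonal. We write $Sol(C,g)$ for the set of $x\in C$ such that $g(x,y)\ge0$ for all $y\in C$. The bilevel equilibrium problem is

$$\text{Find } x^*\in Sol(C,g)\quad\text{such that}\quad f(x^*,y)\ge0,\ \ \forall y\in Sol(C,g).\tag{BEP}$$

This problem goes back to Chadli, Chbani and Riahi [6], and Moudafi [12] treated it by a proximal method. In 2019, Anh and Le Thi [1] gave a strongly convergent algorithm in Hilbert spaces. Each iteration makes a subgradient extragradient step for $g$, in the manner of [5, 13], and then one proximal step of length $\beta_k$ for $f$.

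In 2023, Lotfikar, Zamani Eskandani and Kim [9] formulated this algorithm with the Bregman distance $D$ of a Legendre function $H$. Their Theorem 3.7 asserts strong convergence for all small steps with $\beta_k\searrow0$ and $\sum\beta_k=\infty$. Besides strong monotonicity, it requires their condition $(f_2)$:

$$f(x,y)+f(y,z)\ge f(x,z)+\sum_{i=1}^m\big\langle\bar f_i(x,y),\nabla\hat f_i(y)-\nabla\hat f_i(z)\big\rangle .\tag{1.1}$$

Here $\bar f_i$ is antisymmetric, and the two factors are bounded by multiples of $\sqrt{D(y,x)}$ and $\sqrt{D(z,y)}$. By [9, Remark 2.10], this implies the Bregman Lipschitz-type condition

$$f(x,y)+f(y,z)\ge f(x,z)-L\,D(y,x)-L\,D(z,y).\tag{1.2}$$

Condition (1.2) is the Bregman form [15] of Mastroeni's condition [11], and it is the kind of condition that [9] imposes on $g$. For variational inequalities it is the relative Lipschitz condition of [8], which extends relative smoothness [2]. It is therefore natural to ask whether (1.2) can replace (1.1).

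We show that the answer depends on the steps. Let $\eta<L$ be the strong monotonicity constant, and put

$$\Lambda=\log\frac{L}{L-\eta},\qquad A_0=\sqrt{2\Lambda}.$$

Under the assumptions of Section 2, which do not include (1.1), we prove the following.

1. The algorithm converges strongly if $\beta_k\to0$, $\sum\beta_k=\infty$ and $\sum\beta_k\exp(-A\sqrt{|\log\beta_k|})<\infty$ for some $0<A<A_0$. This covers the steps $k^{-1}\exp(A\sqrt{\log k})$ with $0\le A<A_0$.
2. For $A>2A_0$, one planar problem defeats every step sequence of order at least $k^{-1}\exp(A\sqrt{\log k})$, from a suitable starting point. Its lower level is a linear program, which the algorithm solves exactly in every iteration. Its feasible set meets the boundary of $\operatorname{dom}H$, as in [2].
3. For $\gamma<1/2$, steps of order at least $k^{-\gamma}$ can give $\|x_k\|\to\infty$ even when $C\subset\operatorname{int}\operatorname{dom}H$. Hence (1.1) cannot simply be replaced by (1.2) in [9, Theorem 3.7].

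Both examples exist for every ratio $L/\eta>1$.

The closest negative results we know concern single-level minimization. Bolte and Pauwels [4] constructed a Legendre function for which mirror descent on a linear objective has nonconvergent iterates. Chen, Li and So [7] showed that Bregman methods can stay near a non-stationary boundary point for any prescribed finite time. In our examples the solution is unique and interior to $\operatorname{dom}H$, the upper level is strongly monotone, and the Bregman distance from the solution tends to infinity.

Section 2 fixes the assumptions. Section 3 contains the convergence theorem and the two constructions. Section 4 applies them to standard step rules and to compact feasible sets.

## 2. Preliminaries

Let $H:X\to(-\infty,+\infty]$ be a Legendre function [3] and $\Omega=\operatorname{int}\operatorname{dom}H$. Put

$$D(y,x)=H(y)-H(x)-\langle\nabla H(x),y-x\rangle,\qquad D^s(x,y)=D(x,y)+D(y,x).$$

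The Bregman distance of another function $F$ is written $D_F$. Recall that $D(y,x)=D_{H^*}(\nabla H(x),\nabla H(y))$. If $\phi$ is convex and $y\in\Omega$ minimizes $\phi+D(\cdot,x)$ over a convex set $S$, then

$$\phi(t)-\phi(y)\ge\langle\nabla H(x)-\nabla H(y),t-y\rangle=D(t,y)+D(y,x)-D(t,x),\quad\forall t\in S.\tag{2.1}$$

The half-space step of the algorithm may leave $C$. We therefore impose the assumptions on a convex set $K$, relatively closed in $\Omega$, with $C\cap\Omega\subset K\subset\Omega$. A *bifunction* is a map $f:K\times X\to(-\infty,+\infty]$ such that $f(x,x)=0$ and $f(x,\cdot)$ is convex, lower semicontinuous and finite on $\Omega$. Solutions are sought in $C\cap\Omega$, and we assume that (BEP) has a solution $x^*$.

**Assumption on $g$.**

**(G)** There are $c_1,c_2>0$ such that, for all $x,y,z\in K$,
$$g(x,y)+g(y,x)\le0,\qquad g(x,y)+g(y,z)\ge g(x,z)-c_1D(y,x)-c_2D(z,y).$$

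**Assumptions on $f$.** There are $L>\eta>0$ such that:

**(F1)** $f(x,y)+f(y,x)\le-\eta D^s(x,y)$ for all $x,y\in K$.

**(F2)** Inequality (1.2) holds for all $x,y,z\in K$.

**(F3)** $M:=\sup_{y\in K}\{-f(x^*,y)-\eta D(y,x^*)\}<\infty$.

**Regularity assumption.** Let $B_R=\{x\in\Omega:D(x^*,x)\le R\}$.

**(R)** For each $R>0$, some bounded closed convex set $N_R\subset\Omega$ contains all points within a fixed positive distance of $B_R$. The map $\nabla H$ is uniformly continuous on $N_R$, and $f,g$ are uniformly continuous on $(N_R\cap K)^2$. Moreover, $x_k\in B_R$ and $D(y_k,x_k)\to0$ imply $\|y_k-x_k\|\to0$.

We call a problem *admissible* if all these assumptions hold. By (F1), its solution is unique.

**Remark 2.1.** Assumption (F3) holds if $H$ is supercoercive, or if $f(x^*,\cdot)\ge0$ on $K$. Assumption (R) holds in two familiar settings.

(a) $H$ is supercoercive and is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, while $f,g$ are uniformly continuous on bounded sets. See Lemmas 2.1, 2.2 and 2.4 of [9].

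(b) $X$ is finite dimensional, $\operatorname{dom}H^*$ is open, and $f,g$ are continuous on $K\times K$. Indeed, $H^*-\langle\cdot,x^*\rangle$ is coercive because $x^*\in\Omega$. Its sublevel sets are thus compact subsets of $\operatorname{dom}H^*$, and $\nabla H^*$ maps them onto the sets $B_R$. So $B_R$ is compact in $\Omega$, and (R) follows from compactness and strict convexity.

## 3. Main results

We consider the algorithm of [9] without its stopping test.

**Algorithm A.** Choose $x_0\in C\cap\Omega$ and positive steps $\lambda_k,\beta_k$. For $k=0,1,\dots$ compute

$$\begin{aligned}
y_k&=\arg\min\{\lambda_kg(x_k,y)+D(y,x_k):y\in C\},\\
z_k&=\arg\min\{\lambda_kg(y_k,z)+D(z,x_k):z\in T_k\},\\
x_{k+1}&=\arg\min\{\beta_kf(z_k,t)+D(t,z_k):t\in C\},
\end{aligned}$$

where $T_k=\{t:\langle\nabla H(x_k)-\lambda_k\nu_k-\nabla H(y_k),t-y_k\rangle\le0\}$. Here $\nu_k\in\partial_2g(x_k,y_k)$ is a subgradient satisfying the optimality condition for $y_k$, so that $C\subset T_k$. A *run* is a sequence of such iterates, all lying in $K$.

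### Steps below the threshold

The first lemma is [9, Lemma 3.2]. We include its short proof.

**Lemma 3.1.** *Under (G), every run satisfies*
$$D(x^*,z_k)\le D(x^*,x_k)-(1-\lambda_kc_1)D(y_k,x_k)-(1-\lambda_kc_2)D(z_k,y_k).$$

*Proof.* The inclusion $z_k\in T_k$ and (2.1) give, respectively,
$$\begin{aligned}
\lambda_k\big(g(x_k,z_k)-g(x_k,y_k)\big)&\ge D(z_k,y_k)+D(y_k,x_k)-D(z_k,x_k),\\
\lambda_k\big(g(y_k,x^*)-g(y_k,z_k)\big)&\ge D(x^*,z_k)+D(z_k,x_k)-D(x^*,x_k).
\end{aligned}$$
Add these, and use (G) together with $g(y_k,x^*)\le-g(x^*,y_k)\le0$. □

To control the upper-level step, we apply (1.2) at a well-chosen scale on the segment from the new iterate to $x^*$.

**Lemma 3.2.** *Assume (F2). Let $0<\eta'<L$ and $0<A<\sqrt{2\log(L/(L-\eta'))}$, and put $\omega(\beta)=\exp(-A\sqrt{|\log\beta|})$. There is $\bar\beta\in(0,1)$, depending only on $L,\eta',A$, with the following property.*

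*Let $0<\beta\le\bar\beta$ and $z\in K$, and let $x\in\Omega$ minimize $\beta f(z,\cdot)+D(\cdot,z)$ over $C$. Put $x(t)=x+t(x^*-x)$ and $m=\max\{D(x^*,x),D(x^*,z)\}$. Then, for some $0\le s\le\min\{\frac12,\omega(\beta)\}$,*
$$D(x^*,x)\le D(x^*,z)-\tfrac12D(x,z)+\beta\omega(\beta)m+\frac{\beta}{1-s}\Big(f(x(s),x^*)+\eta'D(x^*,x(s))\Big).\tag{3.1}$$

*Proof.* Put $\phi(t)=f(z,x(t))$ and $P(t)=D(x^*,x(t))$, and let $0\le s<t\le1$. Optimality of $x$ gives
$$D(x^*,x)\le D(x^*,z)-D(x,z)+\beta\phi'(0+),$$
and convexity gives $\phi'(0+)\le(\phi(t)-\phi(s))/(t-s)$. By (F2),
$$\phi(t)-\phi(s)\le f(x(s),x(t))+LD(x(s),z)+LD(x(t),x(s)).$$
By convexity, $f(x(s),x(t))\le\frac{t-s}{1-s}f(x(s),x^*)$ and $D(x(s),z)\le D(x,z)+sm$. The three point identity gives
$$P(s)-P(t)=D(x(t),x(s))+\frac{1-t}{t-s}D^s(x(t),x(s))\ge\frac{1-s}{t-s}D(x(t),x(s)).$$
In particular, $P$ is nonincreasing. Combining these estimates,
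$$D(x^*,x)\le D(x^*,z)-\Big(1-\frac{\beta L}{t-s}\Big)D(x,z)+\beta\frac{f(x(s),x^*)}{1-s}+\beta W(s,t),\tag{3.2}$$
where
$$W(s,t)=L\frac{P(s)-P(t)}{1-s}+\frac{Lsm}{t-s}.$$

Choose $\theta\in(1-\eta'/L,1)$ with $A^2<2\log(1/\theta)$. Then choose $\mu\in(0,\frac12]$ with $L(1-\theta+2\mu)\le\eta'$. Let $n$ be the least positive integer with $(3L+1)\theta^{n-1}\le\omega(\beta)$, and define
$$s_n=1,\qquad s_j=\mu\theta^{j+1}s_{j+1}\quad(0\le j<n).$$
For $j<n$ we have
$$s_j\le\min\{\tfrac12,\omega(\beta)\},\qquad s_{j+1}-s_j\ge s_0,\qquad\frac{s_j}{s_{j+1}-s_j}\le2\mu\theta^{j+1}.$$
Since $s_0=\mu^n\theta^{n(n+1)/2}$,
$$\log\frac1{s_0}=\Big(\frac{A^2}{2\log(1/\theta)}+o(1)\Big)\log\frac1\beta\qquad(\beta\to0).$$
Hence $\beta L/s_0\le\frac12$ for all small $\beta$. This determines $\bar\beta$.

**Case 1:** $P(s_{j+1})>\theta^{j+1}m$ for some $0\le j\le n-2$. Take the least such $j$. Then $P(s_j)\le\theta^jm$, so $P(s_{j+1})\ge\theta P(s_j)$. Also $\theta^{j+1}m\le P(s_j)$. Therefore
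$$W(s_j,s_{j+1})\le\frac{L(1-\theta+2\mu)P(s_j)}{1-s_j}\le\frac{\eta'P(s_j)}{1-s_j}.$$

**Case 2:** there is no such $j$. Then $P(s_{n-1})\le\theta^{n-1}m$, so
$$W(s_{n-1},s_n)\le3L\theta^{n-1}m\le\omega(\beta)m.$$

In either case (3.2) gives (3.1). □

**Theorem 3.3.** *Consider an admissible problem, and let $\{\lambda_k\}$ lie in a compact subset of $(0,\min\{1/c_1,1/c_2\})$. Suppose that $\beta_k\to0$, $\sum\beta_k=\infty$ and*
$$\sum_k\beta_k\exp\big(-A\sqrt{|\log\beta_k|}\big)<\infty\quad\text{for some }0<A<A_0.\tag{3.3}$$
*Then, in every run of Algorithm A, the sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge strongly to $x^*$.*

*Proof.* Put $a_k=D(x^*,x_k)$. Choose $\eta'<\eta$ for which Lemma 3.2 applies with this $A$, and consider only large $k$.

*Boundedness.* By (F1) and (F3),
$$f(y,x^*)+\eta'D(x^*,y)\le M-(\eta-\eta')D(x^*,y),\quad\forall y\in K.\tag{3.4}$$
Put $R=1+M/(\eta-\eta')$, and apply Lemma 3.2 with $z=z_k$ and $x=x_{k+1}$.

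If $x(s)\notin B_R$, the last term of (3.1) is negative. Lemma 3.1 then gives $a_{k+1}\le a_k/(1-\beta_k\omega(\beta_k))$.

If $x(s)\in B_R$, then
$$\|x_{k+1}-x(s)\|=\frac{s}{1-s}\|x(s)-x^*\|\le2\omega(\beta_k)\operatorname{diam}B_R,$$
so $x_{k+1}\in N_R$. Since $\nabla H$ is bounded on $N_R$, we get $a_{k+1}\le R':=\sup_{N_R}D(x^*,\cdot)<\infty$.

Thus $a_{k+1}\le\max\{R',a_k/(1-\beta_k\omega(\beta_k))\}$, and $\{a_k\}$ is bounded by (3.3).

*Convergence.* The remaining argument is a variant of Maingé's [10]. Put
$$d_k=D(y_k,x_k)+D(z_k,y_k)+D(x_{k+1},z_k),\qquad e_k=-f(x^*,z_k)-f(z_k,x_{k+1}).$$
For some $\mu_0>0$ we have
$$a_{k+1}\le a_k-\mu_0d_k+O(\beta_k),\qquad a_{k+1}\le(1-\eta\beta_k)a_k+\beta_ke_k.\tag{3.5}$$
The first inequality follows from (3.1), (3.4) and Lemma 3.1. The second follows from (2.1), (F1) and Lemma 3.1.

We claim that $\limsup e_k\le0$ along any subsequence on which $d_k\to0$. Along such a subsequence, (R) shows successively that $y_k-x_k$, $z_k-y_k$ and $x_{k+1}-z_k$ tend to zero. Hence so do $g(x_k,y_k)$, $f(z_k,x_{k+1})$ and $\nabla H(x_k)-\nabla H(y_k)$. Passing to a further subsequence, we may assume that $x_k\rightharpoonup\bar x\in C\cap\Omega$.

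By (2.1), $\liminf g(x_k,y)\ge0$ for $y\in C$. Monotonicity and weak lower semicontinuity give $g(y,\bar x)\le0$ for $y\in C\cap\Omega$. For such $y$, put $y_t=\bar x+t(y-\bar x)$ with $0<t<1$. Then
$$0=g(y_t,y_t)\le tg(y_t,y)+(1-t)g(y_t,\bar x)\le tg(y_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ gives $g(\bar x,y)\ge0$. By convexity this extends to all $y\in C$. So $\bar x\in Sol(C,g)$ and $\liminf f(x^*,z_k)\ge f(x^*,\bar x)\ge0$, which proves the claim.

Fix $\varepsilon>0$. By the claim, there is $d>0$ such that every large $k$ satisfies $d_k\ge d$ or $e_k\le\eta\varepsilon/2$. By (3.5), for large $k$,
$$a_k\ge\varepsilon\ \Rightarrow\ a_{k+1}\le a_k-\tfrac12\eta\varepsilon\beta_k,\qquad a_k\le\varepsilon\ \Rightarrow\ a_{k+1}\le\varepsilon.$$
Since $\sum\beta_k=\infty$, eventually $a_k\le\varepsilon$. Thus $a_k\to0$, and Lemma 3.1 and (R) complete the proof. □

### Steps above the threshold

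We now construct a kernel that is nearly affine along a family of long segments. The upper-level step travels down one segment, and the lower-level step returns along a neighbouring one. The bifunction $f$ is designed so that each round trip ends slightly farther from $x^*$.

Fix $L>\eta>0$ and put $\kappa=L/\eta$, so that $\kappa-1=1/(e^\Lambda-1)$. We treat two choices of parameters together.

**Model I.** Given $A>2A_0$, choose $\Lambda'>\Lambda$, $0<\vartheta<\frac12$ and $0<b<a<\vartheta^2$ such that $B:=\sqrt{2\Lambda'/b}<A$. Take an integer $N>\max\{1/a,\,a/(a-b)\}$. Let $\varphi$ be smooth and concave on $(0,\infty)$, with $\varphi'>0$ and $\varphi(u)=\log^2u$ for $u\ge3$. Fix $c$ with $1/(e^{\Lambda'}-1)<c<\kappa-1$.

**Model II.** Given $0<\gamma<\frac12$, take an integer $N\ge10$ with $\gamma<\frac12-\frac3N$. Fix $0<c<\kappa-1$.

Define the following functions. We need $\tau,\delta,\epsilon$ only for large $u$.

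| | $E(u)$ | $\alpha(u)$ | $\tau(u)$ | $\delta(u)$ | $\epsilon(u)$ | $\psi(\rho)$ |
|---|---|---|---|---|---|---|
| I | $e^{-\varphi(u)/(2\Lambda')}$ | $E(u)^a$ | $E(u)^b$ | $E(u)^a$ | $1$ | $-\rho$ |
| II | $-\log u$ | $u^{-2+3/N}$ | $\alpha(u)/\log u$ | $u^{1/(2N)}$ | $\sqrt u/\log u$ | $e^{1/\rho}$ |

In Model II we set $\psi(\rho)=+\infty$ for $\rho\le0$. In both models $E'<0<E''$, and $\alpha$ is decreasing and log-convex. Put $q=1-1/N$.

**The kernel.** On the open convex set where $u>0$ and $\sigma:=v-1/u>0$, let
$$G(u,v)=E(u)+\frac{\alpha(u)^N}{(N-1)\sigma^{N-1}},$$
and let $G=+\infty$ elsewhere. The second summand is log-convex and has positive second derivative in $v$. Hence $\nabla^2G$ is positive definite. Also $G\to+\infty$ at each boundary point of its domain, so $G$ is Legendre. By [14, Theorem 26.5],
$$H(\rho,w)=\sup_{u,v}\{-u\rho+(1-v)w-G(u,v)\}$$
is Legendre. It is smooth with positive definite Hessian on $\Omega$, and $\operatorname{dom}H^*$ is open.

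Each $x=(\rho,w)\in\Omega$ has dual coordinates $(u,v)$, defined by $\nabla H(x)=(-u,1-v)$, or equivalently by $x=-\nabla G(u,v)$. Subscripts indicate the point, and $G_x=G(u_x,v_x)$. Differentiation gives
$$\sigma=\alpha(u)w^{-1/N},\qquad\rho=|E'(u)|+\frac{|\alpha'(u)|}{q}w^q+\frac{w}{u^2},\qquad G_x=E(u)+\frac{\alpha(u)w^q}{N-1},\tag{3.6}$$
$$H(x)=\Big(1-\frac2u\Big)w-u|E'(u)|-E(u)-\frac{u|\alpha'(u)|+\alpha(u)}{q}w^q.\tag{3.7}$$
For fixed $w>0$, the value of $\rho$ in (3.6) runs from $\infty$ to $0$ as $u$ increases. Hence $\Omega=(0,\infty)^2$. Since $G-E$ is convex,
$$D(y,x)=H(y)+G_x+u_x\rho_y-(1-v_x)w_y\ \ge\ D_E(u_x,u_y).\tag{3.8}$$
For $t\ge s$, the quantity $D_E(t,s)$ increases with $t$ and decreases with $s$. It tends to infinity as $t\to\infty$.

Put $K=(0,1]\times(0,\infty)$. For fixed $v$, the coordinate $\rho=-\partial_uG$ decreases strictly from $\infty$ to $0$ on $u>1/v$. So there is a unique point $x^*=(1,w^*)$ with $v=1$. It satisfies
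$$\langle\nabla H(x^*),y-x^*\rangle=u_{x^*}(1-\rho_y)\ge0,\qquad H(y)\ge H(x^*),\quad\forall y\in K.\tag{3.9}$$

**The target point.** For a large number $U$, let
$$Z=\{z\in K:u_z\ge U,\ \rho_z\log u_z\ge1\}.$$
For $z\in Z$ with dual coordinates $(u,v)$, we abbreviate
$$p=1/v,\qquad\tau=\tau(p),\qquad\delta=\delta(u),\qquad\epsilon=\epsilon(u).$$
Define $\xi=\xi(z)$ by its dual coordinates:
$$v_\xi=v-\tau,\qquad1/u_\xi=1/u-2\tau.$$
Thus $\sigma_\xi=\sigma_z+\tau$. Unless stated otherwise, asymptotic notation refers to $u\to\infty$, uniformly in all points involved.

**Lemma 3.4.** *For large $U$, the point $\xi(z)$ is well defined for all $z\in Z$, and*
$$w_z\sim\rho_zu^2,\quad p\sim u\sim u_\xi,\quad\sigma_\xi\sim\tau,\quad G_z\ge\delta,\quad w_\xi=o(\delta),\quad\rho_\xi\to0.$$
*In Model II, $w_\xi\sim(\log u)^N$.*

*Proof.* By (3.6), $w_z\le u^2$. The first two terms of $\rho_z$ in (3.6) are therefore $O(u^{-1/2})$. Since $\rho_z\ge1/\log u$, we get $w_z\sim\rho_zu^2=u^{2+o(1)}$. Hence $\sigma_z=\alpha(u)u^{-2/N+o(1)}=o(1/u)$, and $p\sim u$.

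It follows that $\tau=E(u)^{b+o(1)}$ in Model I, and $\tau\sim\alpha(u)/\log u$ in Model II. In both, $\sigma_z=o(\tau)$ and $u\tau\to0$. So $\xi$ is well defined, $u_\xi\sim u$ and $\sigma_\xi\sim\tau$.

Now use $w_\xi=(\alpha(u_\xi)/\sigma_\xi)^N$ and (3.6). In Model I, $w_\xi\le E(u)^{N(a-b)+o(1)}=o(\delta)$ and $G_z\ge\alpha(u)=\delta$. In Model II, $w_\xi\sim(\log u)^N$ and $G_z=u^{1/N+o(1)}$. Finally, $\rho_\xi\to0$ by (3.6). □

For $z\in Z$ and $y\in\mathbb R^2$, put $\mathbf n=\big(1,-1/(2uu_\xi)\big)$ and
$$r(z,y)=\Big(\epsilon\langle\mathbf n,y-\xi\rangle_+-\langle\nabla H(z),y-\xi\rangle\Big)_+.$$
This function is convex and piecewise affine in $y$. The next lemma is the main estimate of the construction.

**Lemma 3.5.** *Let $\zeta>0$. If $U$ is large enough, then for all $z\in Z$ and $y,y'\in K$,*
$$r(z,y)\le D(y,z)+c\big(D(y',z)+D(y,y')\big),\tag{3.10}$$
$$r(z,y)\le\zeta D^s(y,z).\tag{3.11}$$

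*Proof.* Write $s=u_y$ and $t=u_{y'}$, and put
$$\ell=(u+\epsilon)\rho_y-(1-v)w_y+2w_\xi,\qquad J=\epsilon\rho_y-H(y).$$
Since $\epsilon\langle\mathbf n,y-\xi\rangle_+\le\epsilon\rho_y+w_\xi$, we have $r(z,y)\le\ell_+$. We may thus assume $\ell>0$ and estimate $\ell$. By (3.8) and Lemma 3.4,
$$\ell-D(y,z)=J-G_z+2w_\xi\le J-\delta/2.\tag{3.12}$$
So (3.10) follows once we prove
$$J\le\delta/2+c\big(D(y',z)+D(y,y')\big).\tag{3.13}$$
By (3.8), $D(y',z)\ge D_E(u,t)$ and $D(y,y')\ge D_E(t,s)$.

Young's inequality gives $mw^q/q\le w/4+c_Nm^N$ for $m,w\ge0$, with $c_N$ depending only on $N$. With (3.6) and (3.7), it yields, for $s\ge\max\{6,\epsilon\}$,
$$J\le(\epsilon+s)|E'(s)|+E(s)+c_N\big(2s|\alpha'(s)|+\alpha(s)\big)^N.\tag{3.14}$$

*Proof of (3.13) in Model I.* For $s\ge3$ we have $s|E'(s)|=E(s)\log s/\Lambda'$. Since $aN>1$, the right side of (3.14) is $(1+o(1))s|E'(s)|$ as $s\to\infty$. With $\tilde s=e^{\Lambda'}s$,
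$$D_E(\tilde s,s)\ge|E'(s)|(\tilde s-s)-E(s)=\big(e^{\Lambda'}-1-o(1)\big)s|E'(s)|\qquad(s\to\infty).$$
Because $c(e^{\Lambda'}-1)>1$, we can fix $S\ge6$, independent of $z$, such that
$$J\le\min\{2s|E'(s)|,\ cD_E(\tilde s,s)\}\quad\text{whenever }s\ge S.\tag{3.15}$$

**Case 1:** $s\ge u^\vartheta$. Then $J\le E(u)^{\vartheta^2+o(1)}=o(\delta)$, because $\vartheta^2>a$.

**Case 2:** $S\le s\le u^\vartheta$. If $t\ge\tilde s$, then $J\le cD_E(t,s)$ by (3.15). Suppose that $t\le\tilde s$. The formula for $E$ gives $E(\tilde s)\le\tilde s|E'(\tilde s)|$ and $|E'(\tilde s)|\ge e^{-3\Lambda'/2}|E'(s)|/s$. As $u\ge4\tilde s$,
$$D_E(u,t)\ge D_E(u,\tilde s)\ge\frac u2|E'(\tilde s)|\ge\frac{e^{-3\Lambda'/2}}{2}\,u^{1-2\vartheta}\,s|E'(s)|.$$
Since $\vartheta<\frac12$, (3.15) gives $J\le cD_E(u,t)$ for large $u$.

**Case 3:** $s\le S$. By (3.9), $J\le1-H(x^*)$. Fix $T>S$ with $cD_E(T,S)\ge1-H(x^*)$. If $t\ge T$, then $J\le cD_E(t,s)$. If $t\le T$, then $J\le cD_E(u,T)\le cD_E(u,t)$ for large $u$.

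*Proof of (3.13) in Model II.*

**Case 1:** $s\ge\epsilon$. Then (3.14) gives $J\le3-\log s\le0$.

**Case 2:** $t\le\sqrt u$. Then $J\le\epsilon-H(x^*)=o(\sqrt u)$, whereas $D_E(u,t)\ge D_E(u,\sqrt u)\sim\sqrt u$.

**Case 3:** $s\le\epsilon$ and $t\ge\sqrt u$, so that $t/s\ge\log u$. We have $\alpha(s)\le s|\alpha'(s)|$. Thus (3.6) and (3.7) give $s\rho_y\ge1$ and $H(y)-w_y\ge\log s-2s\rho_y$. By (3.8) and $G_{y'}\ge-\log t$,
$$D(y,y')\ge(t-2s)\rho_y-\log\frac ts\ge s\rho_y\Big(\frac ts-2-\log\frac ts\Big)\ge\frac{\sqrt u\,\rho_y}{2}.$$
Hence $J\le\epsilon\rho_y-H(x^*)\le cD(y,y')+\delta/2$ for large $u$. This proves (3.10) in both models.

*Proof of (3.11).* We always have $\ell\le2u\rho_y-w_y/2+2w_\xi\le3u$. If $s\ge u^{2/3}$, then (3.6) and Young's inequality give
$$\ell\le2u|E'(s)|+c_N\big(2u|\alpha'(s)|\big)^N+2w_\xi.$$
In Model I this is at most $E(u)^{4/9+o(1)}+2w_\xi=o(\delta)$. In Model II it is at most $2u/s+o(\delta)$. In both models, therefore,
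$$\ell=O(u^{1/3})\ \text{ if }s\ge u^{2/3},\qquad\ell=o(\delta)\ \text{ if }s\ge u/4.$$

Suppose that $s\ge u/4$. Case 1 of either model gives $J\le\delta/4$. By (3.12), $D(y,z)\ge\delta/4$, so $\ell=o(D(y,z))$.

Suppose that $s\le u/4$. Use (3.7) and (3.8), together with $G_y\ge E(u)$ and $v_y>1/s$, to get
$$D(z,y)\ge\Big(\frac1s-\frac2u\Big)w_z-O(\sqrt u)\ge\frac{u^2}{3s\log u}.$$
This is at least $u^{4/3}/(3\log u)$ if $s\le u^{2/3}$, and at least $u/\log u$ otherwise. In both ranges $\ell=o(D(z,y))$. □

**The problem.** Define $\zeta>0$ by $1-2\zeta=(1+c)/\kappa$, and fix $U>u_{x^*}$ as in Lemma 3.5. Let
$$\chi(z)=\min\{1,\ (u_z-U)_+,\ (\rho_z\log u_z-1)_+\},$$
$$f(x,y)=\langle\nabla H(x),y-x\rangle+\chi(x)r(x,y),\qquad g(x,y)=\psi(\rho_y)-\psi(\rho_x),$$
where $\chi r=0$ for $x\notin Z$. The feasible sets are
$$C=[0,1]\times[0,\infty)\ \ \text{(Model I)},\qquad C=\{0<\rho\le1,\ w\ge w^*+\log(1/\rho)\}\ \ \text{(Model II)}.$$
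Both are closed and convex, and the second lies in $\Omega$.

**Lemma 3.6.** *Both problems are admissible, with solution $x^*$. Assumptions (F1) and (F2) hold with constants $(1+c)/\kappa$ and $1+c$, and (G) holds for all $c_1,c_2>0$. Moreover, $f(x^*,\cdot)\ge0$ on $K$.*

*Proof.* By (3.11), $f(x,x)=0$ and $f(x,y)+f(y,x)\le-(1-2\zeta)D^s(x,y)$. Next,
$$f(x,y)=H(y)-H(x)-D(y,x)+\chi(x)r(x,y).$$
Using $\chi r\ge0$ and then (3.10), we obtain
$$\begin{aligned}
f(x,y)+f(y,z)-f(x,z)&\ge D(z,x)-\chi(x)r(x,z)-D(y,x)-D(z,y)\\
&\ge-(1+c)\big(D(y,x)+D(z,y)\big).
\end{aligned}$$
The identity $g(x,y)+g(y,z)=g(x,z)$ gives (G). The lower-level solutions are the feasible points with $\rho=1$. As $\chi(x^*)=0$, (3.9) gives $f(x^*,\cdot)\ge0$ on $K$. So $x^*$ solves (BEP), and (F3) holds. Both bifunctions are continuous on $K\times K$, so Remark 2.1(b) gives (R). □

**Theorem 3.7.** *Let $L>\eta>0$.*

*(i) For every $A>2A_0$ there is an admissible problem in $\mathbb R^2$, with constants $\eta,L$ and feasible set $C=[0,1]\times[0,\infty)$, that has the following property. Whenever*
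$$\inf_k\lambda_k>0,\qquad\liminf_{k\to\infty}\,k\,e^{-A\sqrt{\log k}}\beta_k>0,$$
*some run of Algorithm A satisfies $x_k\to(0,0)$ and $\|z_k\|\to\infty$. Every lower-level solution has first coordinate $1$.*

*(ii) For every $0<\gamma<\frac12$ there is an admissible problem in $\mathbb R^2$, with constants $\eta,L$ and $C\subset\Omega$, that has the following property. Whenever*
$$\inf_k\lambda_k>0,\qquad\liminf_{k\to\infty}k^\gamma\beta_k>0,$$
*some run of Algorithm A satisfies $\|x_k\|\to\infty$.*

*In both cases all iterates lie in $C\cap\Omega$, and $D(x^*,x_k)\to\infty$.*

*Proof.* Use Model I for (i) and Model II for (ii). Multiplying $f$ by $L/(1+c)$ gives the constants $\eta,L$. This only rescales $\beta_k$, so we keep $f$ as defined above.

Put $h(p)=p^2\tau(p)$. For a large $p_0$, define $p_k$ by
$$\frac1{p_{k+1}}=\frac1{p_k}-\tau(p_k).$$
Then $p_{k+1}\ge p_k+h(p_k)$, so $p_k\to\infty$.

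*Step 1: if $p_0$ is large, then for all $k\ge0$,*
$$\beta_k\ge3h(p_k)\ \ \text{in Model I},\qquad\beta_k\ge4p_k^{3/N-1/2}\ \ \text{in Model II}.\tag{3.16}$$

In Model II, $h(p)\ge1$ for large $p$. Hence $p_k\ge p_0+k$, and (3.16) follows from $\gamma<\frac12-\frac3N$.

In Model I, $h(p)=p^2\exp(-B^{-2}\log^2p)$ decreases to zero for large $p$. Hence $p_k\ge kh(p_k)$. For $k\ge1$, put $P_k=\exp(B\sqrt{\log k}+B^2/2)$. If $p_k\le P_k$, then $h(p_k)\le P_k/k$. If $p_k\ge P_k$ and $k$ is large, then $h(p_k)\le h(P_k)$. In either case,
$$h(p_k)\le e^{B^2}k^{-1}e^{B\sqrt{\log k}}.$$
Since $B<A$, (3.16) holds for all $k\ge k_0$, with $k_0$ independent of $p_0$. For $k<k_0$ it holds once $p_0$ is large, because $h(p_k)\le h(p_0)$.

*Step 2: the iterates.* Let $x_0$ be the point with $\rho=1$ and $v=1/p_0$. We prove by induction that, for large $p_0$,
$$y_k=z_k\in C,\qquad v_{z_k}=1/p_k,\qquad\chi(z_k)=1,\qquad x_{k+1}=\xi(z_k).$$
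The point $x_0$ minimizes both $g(x_0,\cdot)$ and $D(\cdot,x_0)$ on $T_0=\{\rho\le1\}$. Thus $y_0=z_0=x_0$, and the first three assertions hold for $k=0$.

Suppose that they hold for $z=z_k$. Then
$$f(z,y)=\langle\nabla H(z),\xi-z\rangle+\max\big\{\langle\nabla H(z),y-\xi\rangle,\ \epsilon\langle\mathbf n,y-\xi\rangle,\ 0\big\}.$$
So $\partial_2f(z,\xi)$ contains the segment from $0$ to $\epsilon\mathbf n$. On the other hand,
$$\nabla H(z)-\nabla H(\xi)=(u_\xi-u,\,-\tau)=2\tau uu_\xi\,\mathbf n.$$
By Lemma 3.4 and (3.16), $2\tau uu_\xi\le3h(p_k)\le\beta_k\epsilon$. Therefore $\xi$ minimizes $\beta_kf(z,\cdot)+D(\cdot,z)$ over $\mathbb R^2$. It belongs to $C$; in Model II this follows from $w_\xi\sim(\log u)^N$ and $\rho_\xi\ge1/u_\xi$. Hence $x_{k+1}=\xi$.

For the lower-level step, keep $v=v_\xi$ fixed and decrease the first dual coordinate $u'$ from $u_\xi$. Then $\rho$ increases. At such a point, the gradient of $\lambda_{k+1}g(\xi,\cdot)+D(\cdot,\xi)$ is $(F,0)$, where
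$$F=u_\xi-u'-\lambda_{k+1}|\psi'(\rho)|.$$
Initially $F<0$. Let $z^+$ be the first point at which $F=0$ or $\rho=1$. It minimizes this objective over $\{\rho\le1\}$.

If $\rho_{z^+}<1$, then
$$\lambda_{k+1}|\psi'(\rho_{z^+})|<u_\xi-\frac1{v_\xi}=\frac{u_\xi\sigma_\xi}{v_\xi}\le2h(p_k).$$
For large $p_0$ this is impossible in Model I. In Model II it implies $1/\rho_{z^+}\le\frac12\log p_k$. Since $u_{z^+}>1/v_\xi=p_{k+1}$, we have $\chi(z^+)=1$ in all cases. Lemma 3.4 then shows that $z^+\in C$, so $y_{k+1}=z^+$.

The set $T_{k+1}$ is $\mathbb R^2$ if $F=0$ at $z^+$, and it is $\{\rho\le1\}$ otherwise. The objective defining $z_{k+1}$ differs from the previous one by a constant. Hence $z_{k+1}=z^+$, which completes the induction.

*Step 3: the limits.* Since $p_k\to\infty$, Lemma 3.4 gives $w_{z_k}\to\infty$ and $\rho_{x_k}\to0$. It also gives $w_{x_k}\to0$ in Model I and $w_{x_k}\to\infty$ in Model II. Finally, $D(x^*,x_k)\ge D_E(u_{x_k},u_{x^*})\to\infty$ by (3.8). □

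**Remark 3.8.** In Model II, $f$ and $g$ are continuous on $C\times C$. Each $f(d,\cdot)$ is Lipschitz and $\nabla^2H(d)$ is positive definite, so $|f(d,y)|=O(\sqrt{D(y,d)})$ as $y\to d$. Thus the example satisfies $(g_1)$, $(g_2)$, $(f_1)$ and $(f_3)$ of [9], together with (1.2). It diverges for $\beta_k=\beta_0(k+1)^{-\gamma}$ from a suitable starting point, however small $\beta_0>0$ is.

## 4. Applications

We first classify the usual step rules. Fix $L>\eta>0$. Call $\{\beta_k\}$ *safe* if every run converges strongly to the solution, for every admissible problem with these constants and every $\{\lambda_k\}$ as in Theorem 3.3.

**Corollary 4.1.**

*(a) Steps $\beta_k\asymp k^{-1}\exp(A\sqrt{\log k})$ are safe if $0\le A<A_0$, and are not safe if $A>2A_0$.*

*(b) Steps $\beta_k\asymp k^{-\gamma}$ with $0<\gamma\le1$ are safe if and only if $\gamma=1$.*

*In particular, the conditions $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$ do not guarantee convergence.*

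*Proof.* In (a), we have $\sqrt{|\log\beta_k|}=\sqrt{\log k}+O(1)$. If $A<A'<A_0$, the series (3.3) formed with $A'$ has terms $O\big(k^{-1}e^{-(A'-A)\sqrt{\log k}}\big)$, so it converges. Theorem 3.3 then applies, and the case $A=0$ covers $\gamma=1$. The negative assertions follow from Theorem 3.7(i). □

For compact feasible sets inside $\Omega$, the same threshold governs bounds that are uniform over problems.

**Corollary 4.2.** *Consider admissible problems with constants $\eta,L$ and $f(x^*,\cdot)\ge0$ on $K$. Let $\{\lambda_k\}$ be as in Theorem 3.3.*

*(a) Suppose that (3.3) holds and that all $\beta_k\le\bar\beta$, where $\bar\beta$ and $\omega$ come from Lemma 3.2 with $\eta'=\eta$. Then every run satisfies*
$$\sup_kD(x^*,x_k)\le D(x^*,x_0)\prod_{j\ge0}\big(1-\beta_j\omega(\beta_j)\big)^{-1}<\infty.$$

*(b) For the steps in Theorem 3.7(i), the ratio $\sup_kD(x^*,x_k)/D(x^*,x_0)$ is unbounded as $C$ ranges over compact rectangles in $\Omega$, with $H,f,g,x_0,x^*$ fixed. The number of iterations needed to reach $\|x_k-x^*\|<\frac12$ is also unbounded.*

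*Proof.* In (a), (F1) makes the last term of (3.1) nonpositive. Combine this with Lemma 3.1.

For (b), take the run constructed in Model I. Given $n$, choose a rectangle $[t,1]\times[t,1/t]$ containing $x^*$ and all $x_k,y_k,z_k$ with $k\le n$. Replacing $C$ by this rectangle changes neither the solution nor these iterates. Now $D(x^*,x_n)\to\infty$. Moreover, for large $p_0$ we have $\|x_0-x^*\|\ge\frac12$ and $\rho_{x_k}\le\frac12$ for all $k\ge1$. □

**Remark 4.3.** There is no such threshold for $H=\frac12\|\cdot\|^2$ on a Hilbert space. In that case $P(t)=(1-t)^2P(0)$. Taking $s=0$ and $t=\eta'/(2L)$ in (3.2) gives (3.1) with $\omega$ replaced by $0$, whenever $\beta\le\eta'/(4L^2)$. Theorem 3.3 then holds without (3.3).

**Remark 4.4.** We have not determined the critical constant within $[A_0,2A_0]$. Nor have we decided whether a single admissible problem with $C\subset\Omega$ can diverge for $\beta_k\asymp k^{-\gamma}$ with $\frac12\le\gamma<1$. For those steps, Corollary 4.2(b) rules out uniform bounds.
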